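\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\calA}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Analysis of the FPT Approximation Scheme\\ for Superseparable Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of choosing $K$ elements that maximize a non-negative, non-decreasing, submodular, $p$-superseparable function. Skowron proved that an $\alpha$-approximate solution can be found among the $\lceil pK/(1-\alpha)+K\rceil$ individually most valuable elements. We reprove his theorem by a short induction on the budget, which compares two sequences of optimal values and does not transform one solution into another. The argument gives a slightly better bound, and it extends to functions that are neither monotone nor submodular.
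\end{abstract}

\section{Introduction}

We consider the maximization of a non-negative, non-decreasing, submodular function over sets of at most $K$ elements. The greedy algorithm attains the ratio $1-1/e$~\cite{nwf}, and beating this ratio by a constant is NP-hard already for coverage functions~\cite{feige}. Skowron~\cite{skowron} introduced $p$-superseparable functions and showed that, for them, every ratio $\alpha<1$ can be reached in fixed parameter tractable (FPT) time for the parameter $(K,p)$. His algorithm shortlists the elements that are most valuable on their own and searches the shortlist exhaustively. This result, Theorem~1 of~\cite{skowron}, is our subject. We do not discuss the separate results of that paper on other classes of functions.

The earlier analyses of this algorithm that we know all repair an optimal solution, by finding substitutes for its elements that missed the shortlist. Skowron, extending his work with Faliszewski on coverage~\cite{sf}, defines the substitutes recursively and tracks the loss along a chain of hybrid solutions. Manurangsi~\cite{manurangsi} draws the substitutes at random in the special case of \textsc{MaxVertexCover}. He then estimates their overlap with the retained part of the optimum and, separately, their overlap with each other. His method was adapted to coverage with bounded frequencies by McGregor, Tench, and Vu~\cite{mtv}, and to unique coverage by Cervenjak, Gan, Umboh, and Wirth~\cite{cguw}. These randomized proofs count pairwise intersections of sets, so they do not apply as written to general superseparable functions. For such functions, the later work of Cervenjak, Gan, and Wirth~\cite{cgw} relies on Skowron's proof.

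Our contribution is a proof in which no solution is repaired. We fix the shortlist, let the budget grow from $0$ to $K$, and compare the best value overall with the best value within the shortlist. Whenever the two differ, the last unit of budget has added at most the value of one discarded element to the former, and nearly the value of one shortlisted element to the latter. Hence the two values drift apart only slowly.

Two elementary ingredients come from Skowron's proof: subadditivity, and averaging the superseparability inequality over the shortlist (see also~\cite[Lemma~2]{cgw}). Recurrences in the number of chosen elements are also familiar, from the analysis of the greedy algorithm~\cite{nwf}. What we believe to be new here is to vary the budget of the optimum too, and to apply the averaging to the best \emph{shortlisted} set of each size. The set that loses an element and the set that gains one are then unrelated. Consequently there are no substitutes to define or keep distinct, no hybrid solutions, and no sampling.

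\section{Notation and Definitions}

Let $X$ be a finite set, and let $v\colon 2^X\to\reals$ be a non-negative function, accessed through an oracle at unit cost. We call $v$ \emph{non-decreasing} if $v(S)\le v(T)$ whenever $S\subseteq T$. We call it \emph{submodular} if $v(T\cup\{x\})-v(T)\le v(S\cup\{x\})-v(S)$ whenever $S\subseteq T$ and $x\notin T$. We need only one consequence of submodularity:
\begin{equation}\label{eq:subadd}
v(S\cup\{x\})\le v(S)+v(\{x\})\qquad\text{for all } S\subseteq X \text{ and } x\in X.
\end{equation}
For $x\notin S$, this follows by comparing $S$ with $\emptyset$ and using $v(\emptyset)\ge0$. For $x\in S$, it says that $v(\{x\})\ge0$.

\begin{definition}[\cite{skowron}]
Let $p\ge0$. The function $v$ is \emph{$p$-superseparable} if every $S\subseteq X$ satisfies
\begin{equation}\label{eq:sep}
\sum_{x\in X}\Big(v(S)+v(\{x\})-v(S\cup\{x\})\Big)\le p\cdot v(S).
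\end{equation}
\end{definition}

This is Skowron's inequality with its terms rearranged. We call the summand the \emph{overlap} of $x$ with $S$. Inequality~\eqref{eq:subadd} says exactly that overlaps are non-negative.

\begin{problem}[\textsc{BestKSubset}]
Given $X$, $v$, and an integer $1\le K\le|X|$, maximize $v(S)$ subject to $S\subseteq X$ and $|S|\le K$. A feasible set is \emph{$\alpha$-approximate} if its value is at least $\alpha$ times the maximum.
\end{problem}

A \emph{shortlist} is a non-empty set $\calA\subseteq X$ such that $v(\{a\})\ge v(\{x\})$ for all $a\in\calA$ and $x\in X\setminus\calA$. For a fixed shortlist and a budget $0\le k\le K$ we write
\[
\OPT_k=\max_{S\subseteq X,\ |S|\le k}v(S),
\qquad
\ALG_k=\max_{S\subseteq\calA,\ |S|\le k}v(S).
\]

\section{Maximizing $p$-superseparable Functions}

Algorithm~\ref{alg:main} is Skowron's algorithm, and Theorem~\ref{thm:main} is his guarantee for it.

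\begin{algorithm}[ht]
\small
\SetKwInput{KwParameters}{Parameters}
\KwParameters{an instance $(X,v,K)$, the separability parameter $p$, and the target ratio $\alpha$.}
$\calA\leftarrow$ a shortlist of size $\min\big\{|X|,\ \lceil \frac{pK}{1-\alpha}+K\rceil\big\}$\;
\Return{a set that maximizes $v$ among the $K$-element subsets of $\calA$}\;
\caption{Exhaustive search in a shortlist~\cite{skowron}.}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $v$ be non-negative, non-decreasing, submodular, and $p$-superseparable, and let $0\le\alpha<1$. Then Algorithm~\ref{alg:main} finds an $\alpha$-approximate solution of \textsc{BestKSubset} in time $\poly(|X|)\cdot\binom{pK/(1-\alpha)+K}{K}$.
\end{theorem}

\begin{proof}
Since $v$ is non-decreasing, the output has value $\ALG_K$. Put $\delta=p\cdot\ALG_K/|\calA|$. We show by induction that
\begin{equation}\label{eq:gap}
\OPT_k-\ALG_k\le k\delta\qquad\text{for } 0\le k\le K.
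\end{equation}
For $k=0$ both values equal $v(\emptyset)$. Assume~\eqref{eq:gap} for some $k<K$, and let $B$ attain $\ALG_k$. The overlaps with $B$ are non-negative and sum to at most $p\cdot v(B)\le|\calA|\delta$. So some $a\in\calA$, possibly a member of $B$, has overlap at most $\delta$, and
\begin{equation}\label{eq:alg}
\ALG_{k+1}\ge v(B\cup\{a\})\ge\ALG_k+v(\{a\})-\delta.
\end{equation}
If $\OPT_{k+1}=\ALG_{k+1}$, there is nothing to prove. Otherwise a set attaining $\OPT_{k+1}$ contains some $x\notin\calA$. Deleting $x$ from it and using~\eqref{eq:subadd}, we get
\begin{equation}\label{eq:opt}
\OPT_{k+1}\le\OPT_k+v(\{x\})\le\OPT_k+v(\{a\}).
\end{equation}
Subtracting~\eqref{eq:alg} from~\eqref{eq:opt} completes the induction.

If $\calA=X$, the output is optimal. Otherwise $|\calA|\ge pK/(1-\alpha)$, so $K\delta\le(1-\alpha)\OPT_K$, and~\eqref{eq:gap} gives $\ALG_K\ge\alpha\OPT_K$.

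Finally, with $y=pK/(1-\alpha)$, the algorithm sorts $X$ and then evaluates at most $\binom{y+1+K}{K}=\frac{y+1+K}{y+1}\binom{y+K}{K}\le(K+1)\binom{y+K}{K}$ sets.
\end{proof}

The proof of the theorem is now complete, and the rest of the paper collects by-products. The induction did not use monotonicity or the particular size of $\calA$. It used submodularity only through~\eqref{eq:subadd}, and it used~\eqref{eq:sep} only for the sets $B$. Thus it proves the following statement as well.

\begin{proposition}\label{prop:general}
Let $v$ be a non-negative function satisfying~\eqref{eq:subadd}, and let $\calA$ be any shortlist. Suppose that for each $k<K$ some set attaining $\ALG_k$ satisfies~\eqref{eq:sep}. Then
\[
\OPT_K\le\Big(1+\frac{pK}{|\calA|}\Big)\ALG_K .
\]
In particular, $\ALG_K\ge\alpha\OPT_K$ as soon as $|\calA|\ge\alpha pK/(1-\alpha)$, for any $0\le\alpha<1$.
\end{proposition}

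Inequality~\eqref{eq:alg} does not involve the optimum, and the first inequality in~\eqref{eq:opt} does not involve $p$. This separation allows the algorithm to recognize when its shortlist is long enough.

\begin{corollary}
For $p\ge1$, the ratio and the time bound of Theorem~\ref{thm:main} can be achieved by an algorithm that is not given $p$.
\end{corollary}

\begin{proof}
For a shortlist $\calA$, let $t=\min_{a\in\calA}v(\{a\})$ and $U=\max_{0\le k\le K}\big(\ALG_k+(K-k)t\big)$. Summing the first inequality in~\eqref{eq:opt} from the last $k$ with $\OPT_k=\ALG_k$ gives $\OPT_K\le U$. Summing~\eqref{eq:alg} gives $U\le(1+pK/|\calA|)\ALG_K$.

Start with $|\calA|=K$ and extend the shortlist one element at a time, until $\ALG_K\ge\alpha U$ or $\calA=X$. By the first bound, a set attaining $\ALG_K$ is then $\alpha$-approximate. By the second, $|\calA|$ never exceeds $M=\lceil pK/(1-\alpha)+K\rceil$. As $M\ge2K$, each of the at most $|X|$ rounds evaluates at most $(K+1)\binom{M}{K}$ sets.
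\end{proof}

\section{Applications to Covering Problems}

We now derive from Proposition~\ref{prop:general} two known results that were proved by random replacement. In this section $X$ is a collection of finite sets of points, every point lies in at most $r$ members of $X$, and $0<\varepsilon<1$. For $S\subseteq X$, let $C(S)$ be the set of points covered by $S$. If a prescribed shortlist size exceeds $|X|$, we take $\calA=X$.

\subsection{The \textsc{MaxWeightCover} Problem}

Here the points have non-negative weights, and $v(S)$ is the weight of $C(S)$. The overlap of $T\in X$ with $S$ is the weight of $T\cap C(S)$. Hence~\eqref{eq:subadd} holds, and so does~\eqref{eq:sep} with $p=r$. We obtain the following bound, whose unweighted case is~\cite[Lemma~11]{mtv}.

\begin{corollary}
The $\lceil rK/\varepsilon\rceil$ heaviest sets contain a $(1-\varepsilon)$-approximate solution of \textsc{MaxWeightCover}.
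\end{corollary}

For graphs, Manurangsi~\cite{manurangsi} has the bound $K+\lceil K/\varepsilon\rceil$, whose leading constant is smaller. For large $p$ and $K$, however, Proposition~\ref{prop:general} is nearly tight.

\begin{example}
Let $p,K\ge2$ and $M>\max\{p,K\}$ be integers. Place $M-1$ points of unit weight on a cycle. Let $\calA$ consist of the whole cycle and its $M-1$ arcs of $p-1$ points. To form $X$, add $K-1$ disjoint sets, each made of $p-1$ new points of unit weight. Every point lies in at most $p$ sets, $\calA$ is a shortlist of size $M$, and
\[
\frac{\OPT_K}{\ALG_K}=1+\frac{(p-1)(K-1)}{M-1}.
\]
\end{example}

\subsection{The \textsc{MaxUniqueCover} Problem}

Now let $v(S)=|C_1(S)|$, where $C_1(S)$ is the set of points that lie in exactly one member of $S$. In general this function is neither monotone nor submodular. Following~\cite{cguw}, let $\phi$ be such that every $S\subseteq X$ has a subcollection $S'$ with $|C(S)|\le\phi\cdot v(S')$. The next statement is the kernelization lemma of that paper~\cite[Lemma~3.1]{cguw}.

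\begin{corollary}
The $\lceil r(\phi+1)K/\varepsilon\rceil$ largest sets contain a $(1-\varepsilon)$-approximate solution of \textsc{MaxUniqueCover}.
\end{corollary}

\begin{proof}
The overlap of $T$ with $S$ equals $|T\cap C(S)|+|T\cap C_1(S)|$ if $T\notin S$, and $|T\cap C(S)|$ if $T\in S$. So the overlaps are non-negative and sum to at most $r\big(|C(S)|+v(S)\big)$. A collection $B$ attaining $\ALG_k$ is at least as good as each of its subcollections, whence $|C(B)|\le\phi\cdot v(B)$. Proposition~\ref{prop:general} therefore applies with $p=r(\phi+1)$.
\end{proof}

\section{Conclusions}

We have derived Skowron's approximation scheme from two one-step inequalities, one for the optimum and one for the best shortlisted solution. The same induction handles coverage and unique coverage, and it removes the need to know $p$.

Our argument depends on the fact that any element may be added to any set of fewer than $K$ elements. This fails under matroid constraints, where Sellier~\cite{sellier} has obtained approximate kernels for coverage with bounded frequencies. It would be interesting to know whether a similarly short analysis exists in that setting.

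\end{document}
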